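# A short proof of strong convergence for a system of monotone variational inclusion problems with fixed-point constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alakoya, Uzor, Mewomo and Yao (J. Inequal. Appl., 2022) gave a strong-convergence theorem for a self-adaptive inertial viscosity method in Hilbert spaces. The method solves a consistent split system of monotone variational inclusions over the fixed-point set of a Lipschitz quasipseudocontraction $S$ with $I-S$ demiclosed at zero. We give a short, self-contained proof under their hypotheses, including their tacit requirement that the weights of the last step sum to one. If convergence fails, backward induction produces infinitely many indices at which the distance to the solution is large and barely decreases. At these indices a single inequality yields boundedness, feasibility of weak cluster points, and a contradiction. No preliminary bound on the iterates and no convergence lemma for recursive inequalities is needed.

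**MSC:** 47J25; 47H05; 47H09; 65K15

**Keywords:** Split monotone inclusions; Fixed-point constraint; Viscosity method; Inertia; Self-adaptive step size; Quasipseudocontractions

## 1 Introduction

A *split inverse problem* couples two problems, posed in real Hilbert spaces $H_1$ and $H_2$, through a bounded linear operator $A:H_1\to H_2$. One seeks a solution $x$ of the first for which $Ax$ solves the second. The prototype is the *split feasibility problem* of Censor and Elfving [9], which comes from image reconstruction and asks that $x$ and $Ax$ lie in given closed convex sets. Moudafi [18] replaced these two constraints by monotone inclusions. For his problem, Yao et al. [24] obtained weak convergence of an inertial method whose step size does not involve $\|A\|$.

Chang et al. [11] passed to the system

$$
0\in h_i(x)+B_i(x)\quad(1\le i\le m),\qquad 0\in g_j(Ax)+D_j(Ax)\quad(1\le j\le k), \tag{1.1}
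$$

where $h_i,g_j$ are inverse strongly monotone and $B_i,D_j$ are maximal monotone. They obtained strong convergence by the viscosity technique [17], with a step size restricted by $\|A\|$ and a summable inertial term.

Alakoya et al. [1] added the constraint $x=Sx$, where $S$ is a Lipschitz quasipseudocontraction with $I-S$ demiclosed at zero. Their method has a self-adaptive step size and an inertial term of order $o(\alpha_n)$, where $\alpha_n$ is the viscosity weight. Their main result [1, Theorem 4.4] states that it converges strongly if a solution exists and the parameters satisfy the conditions recalled in Sect. 3.

*Remark 1.1* The proof in [1] first shows that the iterates are bounded. It then derives two recursions for their squared distance to the solution and applies a lemma of Saejung and Yotkaew [19]. The properties of the operators are quoted from other papers.

We know of no other published proof of this theorem, but shorter routes exist for related iterations without inertia. One is to invoke a general convergence theorem for strongly quasinonexpansive sequences [3, 4, 8], as Aoyama does in [2]. The convergence argument then lies inside the quoted theorem. The most economical direct argument that we know is the one used by Sulaver [20, Lemmas 2.1, 2.2 and Theorem 3.1]. It has four stages: bound the iterates, derive a recursion for the squared distance, estimate its forcing term by weak compactness, and solve the recursion as in Xu's lemma [22].

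This suggests the following question.

> *Can the theorem of [1] be proved from first principles, without bounding the iterates beforehand and without solving a recursive inequality?*

We show that it can. Assuming that convergence fails, we select the indices first and estimate afterwards. We keep the steps that end at a distance greater than a fixed $\ell>0$ from the expected limit and reduce that distance by at most a small multiple of $\alpha_n$. At these steps the one inequality (4.5) does the work of all four stages.

The ingredients have the following antecedents. Looking at steps where the distance fails to decrease is the idea of Maingé [16] and of [19]. Playing a fixed level against a nonsummable decrease goes back at least to Fukushima [12] and Yamada and Ogura [23], and our selection is a discrete relative of the fluctuation lemma [13]. Division of the descent term by $\alpha_n$ appears, for example, in [20]. The operator estimates are essentially known, and we prove them in full so that no work is left to a citation. Our contribution is to combine the selection with an estimate for the unsquared distance, which removes both the boundedness lemma and the sequence lemma.

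Section 2 contains the operator estimates and Sect. 3 recalls the method. The theorem is proved in Sect. 4. Section 5 records two applications, Sect. 6 gives two examples concerning the statement and proof in [1], and Sect. 7 concludes.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $F(S)$ is the fixed-point set of $S$. The proof uses only the following textbook facts [5].

- Bounded sequences have weakly convergent subsequences, and bounded linear operators preserve weak convergence.
- A contraction of $H$ has exactly one fixed point.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,\,q-P_Cx\rangle\le0$ for $x\in H$, $q\in C$.
- If $B$ is maximal monotone and $\lambda>0$, then $J_\lambda^B=(I+\lambda B)^{-1}$ is single valued and defined on all of $H$.

We measure the progress towards $p$ made by a move from $x$ to $y$ by

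$$
\Delta_p(x,y):=\|x-p\|^2-\|y-p\|^2=2\langle x-y,\,x-p\rangle-\|x-y\|^2. \tag{2.1}
$$

**Definition 2.1** Let $h,S:H\to H$ and $\phi>0$.

1. $h$ is *$\phi$-inverse strongly monotone* if $\langle hx-hy,x-y\rangle\ge\phi\|hx-hy\|^2$ for all $x,y$.
2. $S$ is *quasipseudocontractive* if $F(S)\ne\emptyset$ and $\|Sx-p\|^2\le\|x-p\|^2+\|x-Sx\|^2$ for $x\in H$, $p\in F(S)$. By (2.1), this inequality says that $\langle x-Sx,x-p\rangle\ge0$.
3. $I-S$ is *demiclosed at zero* if $y_n\rightharpoonup q$ and $y_n-Sy_n\to0$ imply $q\in F(S)$.

Each operator in the method has the following property. It is a variant of strong quasinonexpansiveness combined with demiclosedness, notions whose stability under composition is well known (see [4, 6, 8]).

**Definition 2.2** Let $\emptyset\neq C\subset H$. A sequence of mappings $R_n:H\to H$ is *$C$-admissible* if, for every $p\in C$:

(a) $\Delta_p(x,R_nx)\ge0$ for all $x$ and $n$;

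(b) if $y_n\rightharpoonup q$ and $\Delta_p(y_n,R_ny_n)\to0$ along an infinite set of indices, then $q\in C$ and $R_ny_n\rightharpoonup q$ along that set.

A single mapping is regarded as a constant sequence.

**Lemma 2.3** *Let $\{R_n\}$ be $C$-admissible.*

(i) *The set $C$ is closed and convex.*

(ii) *If $\{R_n'\}$ is $C'$-admissible and $C\cap C'\ne\emptyset$, then $\{R_n'R_n\}$ is $(C\cap C')$-admissible.*

*Proof* (i) Suppose that $\Delta_q(x,R_nx)\ge0$ for all $x$ and $n$. Taking $x=q$ gives $R_nq=q$, so $q\in C$ by (b) with $y_n=q$. In view of (a), these inequalities therefore characterize the points $q$ of $C$. By (2.1), their left sides are continuous and affine in $q$.

(ii) For $p\in C\cap C'$,

$$
\Delta_p(x,R_n'R_nx)=\Delta_p(x,R_nx)+\Delta_p(R_nx,R_n'R_nx),
$$

and both summands are nonnegative. If the sum tends to zero at $x=y_n\rightharpoonup q$, so does each summand. Applying (b) twice gives first $R_ny_n\rightharpoonup q\in C$ and then $R_n'R_ny_n\rightharpoonup q\in C'$. □

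The next lemma rests on the usual forward–backward estimate (see [5]).

**Lemma 2.4** *Let $h$ be $\phi$-inverse strongly monotone, let $B$ be maximal monotone, and suppose that $Z=(h+B)^{-1}(0)\ne\emptyset$. If $0<\lambda<2\phi$, then $R=J_\lambda^B(I-\lambda h)$ is $Z$-admissible.*

*Proof* Put $G=I-R$. By the definition of the resolvent, $Gx-\lambda hx\in\lambda B(Rx)$, and $Gx=0$ exactly when $x\in Z$. Write $s=Gx-Gy$ and $r=hx-hy$. Monotonicity of $B$ gives $\langle s-\lambda r,\,x-y-s\rangle\ge0$. Hence

$$
\langle s,x-y\rangle\ge\|s\|^2+\lambda\big(\phi\|r\|^2-\|r\|\|s\|\big)\ge\kappa\|s\|^2,\qquad \kappa:=1-\frac{\lambda}{4\phi}>\frac12. \tag{2.2}
$$

With $y=p\in Z$ this yields $\Delta_p(x,Rx)\ge(2\kappa-1)\|Gx\|^2$, which proves (a). In the situation of (b) we get $Gy_n\to0$, so $Ry_n\rightharpoonup q$. Passing to the limit in (2.2) with $x=y_n$ and $y=q$ gives $0\ge\kappa\|Gq\|^2$. Thus $q\in Z$. □

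The following computation is essentially Ishikawa's [14]. See [10] for quasipseudocontractions.

**Lemma 2.5** *Let $S$ be a $K$-Lipschitz quasipseudocontraction with $I-S$ demiclosed at zero, and let $0<\eta<\mu<1/(1+\sqrt{1+K^2})$. Then*

$$
V=(1-\eta)I+\eta S\big((1-\mu)I+\mu S\big) \tag{2.3}
$$

*is $F(S)$-admissible.*

*Proof* Let $p\in F(S)$, and put $r=x-Sx$, $y=x-\mu r$ and $s=x-Sy$. Then $x-Vx=\eta s$ and $\|s-r\|\le K\mu\|r\|$. Quasipseudocontractivity at $x$ and at $y$ gives

$$
\langle r,x-p\rangle\ge0,\qquad\langle s-\mu r,\,x-p-\mu r\rangle\ge0.
$$

Therefore

$$
2\langle s,x-p\rangle\ge2\mu\langle s,r\rangle-2\mu^2\|r\|^2=\mu\big(\|s\|^2+(1-2\mu)\|r\|^2-\|s-r\|^2\big).
$$

By (2.1),

$$
\Delta_p(x,Vx)\ge\eta(\mu-\eta)\|s\|^2+\eta\mu(1-2\mu-K^2\mu^2)\|r\|^2.
$$

Both coefficients are positive, since $1/(1+\sqrt{1+K^2})$ is the positive root of $1-2t-K^2t^2$. This proves (a). In the situation of (b) we get $y_n-Vy_n\to0$ and $y_n-Sy_n\to0$. Hence $Vy_n\rightharpoonup q$ and $q\in F(S)$. □

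## 3 The method

The assumptions of [1] on the data are as follows.

1. $H_1,H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is bounded and linear, with adjoint $A^*$.
2. The mappings $h_1,\dots,h_m$ on $H_1$ and $g_1,\dots,g_k$ on $H_2$ are inverse strongly monotone, and $\phi>0$ is the least of their constants. The operators $B_1,\dots,B_m$ on $H_1$ and $D_1,\dots,D_k$ on $H_2$ are maximal monotone.
3. $f:H_1\to H_1$ is a contraction with constant $\rho\in(0,1)$.
4. $S:H_1\to H_1$ is a $K$-Lipschitz quasipseudocontraction, $K\ge1$, and $I-S$ is demiclosed at zero.
5. The set $\Omega=\Gamma\cap F(S)$ is nonempty. Here $\Gamma=Z_1\cap A^{-1}(Z_2)$ is the solution set of (1.1), with
$$
Z_1=\bigcap_{i=1}^m(h_i+B_i)^{-1}(0),\qquad Z_2=\bigcap_{j=1}^k(g_j+D_j)^{-1}(0).
$$

The parameters satisfy:

(C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $0<a\le\beta_n,\delta_n,\xi_n\le b<1$ and $\alpha_n+\delta_n+\xi_n=1$;

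(C3) $\epsilon_n>0$ and $\epsilon_n/\alpha_n\to0$;

(C4) $\theta>0$, $0<\lambda<2\phi$, $0<\eta<\mu<1/(1+\sqrt{1+K^2})$ and $0<\underline\tau\le\tau_n\le\overline\tau<1$.

Let $V$ be given by (2.3), and put

$$
U=J_\lambda^{B_1}(I-\lambda h_1)\circ\cdots\circ J_\lambda^{B_m}(I-\lambda h_m),\qquad
T=J_\lambda^{D_1}(I-\lambda g_1)\circ\cdots\circ J_\lambda^{D_k}(I-\lambda g_k).
$$

By Lemmas 2.4 and 2.3(ii), $U$ is $Z_1$-admissible and $T$ is $Z_2$-admissible.

We write the self-adaptive step as a mapping $L_n$ of $H_1$. Given $x$, let $r=(I-T)Ax$. Set $L_nx=x$ if $r=0$, and otherwise

$$
L_nx=x-\gamma_n(x)A^*r,\qquad\gamma_n(x)=\tau_n\frac{\|r\|^2}{\|A^*r\|^2}. \tag{3.1}
$$

**Algorithm 1** ([1, Algorithm 2]) Starting from any $x_0,x_1\in H_1$, perform the following steps for $n=1,2,\dots$.

*Step 1.* Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$.

*Step 2.* $w_n=x_n+\theta_n(x_n-x_{n-1})$.

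*Step 3.* $u_n=UL_nw_n$.

*Step 4.* $v_n=\beta_nw_n+(1-\beta_n)Vu_n$.

*Step 5.* $x_{n+1}=\alpha_nf(w_n)+\delta_nu_n+\xi_nv_n$.

*Remark 3.1* The identity $\alpha_n+\delta_n+\xi_n=1$ is missing from the printed conditions of [1]. It is used there from Lemma 4.1 onwards and holds in the experiments. Example 6.1 shows that it cannot be dropped.

**Lemma 3.2** *The step size in (3.1) is well defined, and $\gamma_n(x)\ge\underline\gamma:=\underline\tau/(1+\|A\|^2)$ whenever $r\neq0$.*

*Proof* For $p\in A^{-1}(Z_2)$, identity (2.1) and admissibility of $T$ give

$$
2\langle A^*r,x-p\rangle=\|r\|^2+\Delta_{Ap}(Ax,TAx)\ge\|r\|^2. \tag{3.2}
$$

So $r\ne0$ implies $A^*r\ne0$. The lower bound follows from $\|A^*r\|\le\|A\|\|r\|$. □

## 4 Convergence analysis

The assumptions of Sect. 3 remain in force.

**Lemma 4.1** *The sequence $\{UL_n\}$ is $\Gamma$-admissible, and $\{VUL_n\}$ is $\Omega$-admissible.*

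*Proof* By Lemmas 2.3(ii) and 2.5, it suffices to show that $\{L_n\}$ is $A^{-1}(Z_2)$-admissible. Let $Ap\in Z_2$. If $r\ne0$, then $\|x-L_nx\|^2=\tau_n\gamma_n(x)\|r\|^2$, so (2.1) and (3.2) give

$$
\begin{aligned}
\Delta_p(x,L_nx)&=(\tau_n^{-1}-1)\|x-L_nx\|^2+\gamma_n(x)\Delta_{Ap}(Ax,TAx)\\
&\ge(1-\overline\tau)\|x-L_nx\|^2+\underline\gamma\,\Delta_{Ap}(Ax,TAx).
\end{aligned}
$$

If $r=0$, the first and last expressions both vanish. This proves (a). In the situation of (b) we get $y_n-L_ny_n\to0$ and $\Delta_{Ap}(Ay_n,TAy_n)\to0$. The first limit gives $L_ny_n\rightharpoonup q$. Since $Ay_n\rightharpoonup Aq$ and $T$ is $Z_2$-admissible, the second gives $Aq\in Z_2$. □

**Theorem 4.2** ([1, Theorem 4.4]) *Under assumptions 1–5 and conditions (C1)–(C4), every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the unique point $p\in\Omega$ with $p=P_\Omega f(p)$.*

*Proof* By Lemmas 4.1 and 2.3(i), $\Omega$ is closed and convex. The contraction $P_\Omega\circ f$ thus has a unique fixed point $p$, and

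$$
\langle f(p)-p,\,q-p\rangle\le0\qquad(q\in\Omega). \tag{4.1}
$$

Put $d_n=\|x_n-p\|$, $z_n=Vu_n$ and $\sigma_n=\xi_n(1-\beta_n)\ge a(1-b)$. Then $x_{n+1}$ is the convex combination

$$
x_{n+1}=\alpha_nf(w_n)+\xi_n\beta_nw_n+\delta_nu_n+\sigma_nz_n. \tag{4.2}
$$

Admissibility and Step 1 give

$$
\|z_n-p\|\le\|u_n-p\|\le\|w_n-p\|\le d_n+\epsilon_n. \tag{4.3}
$$

Suppose that, for some $\ell>0$, we have $d_n>\ell$ infinitely often. Let $c=(1-\rho)\ell/2$.

*Selection of indices.* We claim that

$$
N=\big\{n:\ d_{n+1}>\ell\ \text{ and }\ \|w_n-p\|\le d_{n+1}+c\alpha_n\big\} \tag{4.4}
$$

is infinite. If not, choose $n_0$ such that $n\notin N$ and $\epsilon_n\le c\alpha_n/2$ for all $n\ge n_0$. For these $n$, (4.3) shows that

$$
d_{n+1}>\ell\quad\Longrightarrow\quad d_n>d_{n+1}+c\alpha_n/2>\ell.
$$

Going backwards from any $M>n_0$ with $d_M>\ell$, we obtain $d_{n_0}>\frac c2\sum_{n=n_0}^{M-1}\alpha_n$. Since $M$ can be arbitrarily large, this contradicts (C1).

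*The inequality.* For $n\in N$, let $e_n=(x_{n+1}-p)/d_{n+1}$ and $t_n=\|w_n-p\|-\|z_n-p\|\ge0$. Subtract $p$ from (4.2) and take the inner product with the unit vector $e_n$. By (4.3) and $\|f(w_n)-f(p)\|\le\rho\|w_n-p\|$,

$$
d_{n+1}\le\alpha_n\langle f(p)-p,e_n\rangle+\big(1-(1-\rho)\alpha_n\big)\|w_n-p\|-\sigma_nt_n.
$$

Insert $\|w_n-p\|\le d_{n+1}+c\alpha_n$ and divide by $\alpha_n$ to get

$$
(1-\rho)\,d_{n+1}+\frac{\sigma_n}{\alpha_n}\,t_n\le c+\langle f(p)-p,\,e_n\rangle\qquad(n\in N). \tag{4.5}
$$

*The contradiction.* The right side of (4.5) is at most $c+\|f(p)-p\|$, and $\sigma_n/\alpha_n\to\infty$. So along $N$ the numbers $d_{n+1}$ are bounded and $t_n\to0$. By (4.4), $w_n$ is bounded along $N$ too, and hence

$$
0\le\Delta_p(w_n,u_n)\le\Delta_p(w_n,z_n)\le2\|w_n-p\|\,t_n\to0.
$$

Pass to an infinite subset of $N$ along which $w_n\rightharpoonup q$. Lemma 4.1 gives $q\in\Omega$, $u_n\rightharpoonup q$ and $z_n\rightharpoonup q$. Since $\alpha_n\to0$ and $f(w_n)$ is bounded along this subset, (4.2) gives $x_{n+1}\rightharpoonup q$.

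On the other hand, the left side of (4.5) exceeds $(1-\rho)\ell=2c$. Thus $\langle f(p)-p,e_n\rangle>c$, and so $\langle f(p)-p,x_{n+1}-p\rangle>c\ell$. In the limit,

$$
\langle f(p)-p,\,q-p\rangle\ge c\ell>0,
$$

contrary to (4.1). Therefore $d_n\to0$. □

*Remark 4.3* The proof is simpler than those described in Remark 1.1 in the following respects.

(i) There is no separate proof of boundedness. A bound is needed only along $N$, where it can be read off (4.5) because $e_n$ is a unit vector.

(ii) The viscosity step is estimated once, and it is never squared. In [1] it is estimated three times, and in [20] twice.

(iii) No recursion is solved, and none of the sequence lemmas of [16, 19, 22] is used. Divergence of $\sum\alpha_n$ enters only through the sum following (4.4).

(iv) Inertia produces no cross terms. It plays no role once $N$ is known to be infinite.

*Remark 4.4* Steps 1 and 2 were used only through $\|w_n-x_n\|=o(\alpha_n)$. The bounds $a,b$ were used only to ensure that $\beta_n,\delta_n,\xi_n\in[0,1]$ and $\xi_n(1-\beta_n)/\alpha_n\to\infty$. With the other hypotheses unchanged, the theorem therefore holds under these weaker requirements. Ratio conditions of the latter kind are studied in [20].

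## 5 Applications

The two applications in [1] are special cases of Theorem 4.2. In both we retain assumptions 1, 3, 4 and 5 and conditions (C1)–(C4).

### 5.1 Systems of equilibrium problems

Let $C\subset H$ be nonempty, closed and convex. Suppose that $E:C\times C\to\mathbb R$ is convex and lower semicontinuous in its second variable and satisfies, for all $x,y,z\in C$,

$$
E(x,x)=0,\qquad E(x,y)+E(y,x)\le0,\qquad\limsup_{t\downarrow0}E(tz+(1-t)x,y)\le E(x,y).
$$

Define $B_Ex=\{v:E(x,y)\ge\langle y-x,v\rangle\text{ for all }y\in C\}$ for $x\in C$, and $B_Ex=\emptyset$ otherwise. By [21], $B_E$ is maximal monotone. Its zeros are the equilibria of $E$, that is, the points $x\in C$ with $E(x,\cdot)\ge0$ on $C$.

Take every $B_i$ and $D_j$ of this form, and $h_i=g_j=0$. Algorithm 1 then converges strongly to a point $p\in F(S)$ such that $p$ is a common equilibrium of the first family and $Ap$ is a common equilibrium of the second.

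### 5.2 Systems of convex minimization problems

Let $\Phi:H\to\mathbb R$ be convex and differentiable with $(1/\phi)$-Lipschitz gradient, and let $\Psi$ be proper, convex and lower semicontinuous. Then $\nabla\Phi$ is $\phi$-inverse strongly monotone, $\partial\Psi$ is maximal monotone, and the zeros of $\nabla\Phi+\partial\Psi$ are the minimizers of $\Phi+\Psi$ [5].

Take every pair $(h_i,B_i)$ and $(g_j,D_j)$ of the form $(\nabla\Phi,\partial\Psi)$. Algorithm 1 then converges strongly to a point $p\in F(S)$ that minimizes each objective on $H_1$, while $Ap$ minimizes each objective on $H_2$.

## 6 Examples

*Example 6.1* The normalization in (C2) cannot be omitted. Let $H_1=H_2=\mathbb R$, $A=S=I$ and $f\equiv1$, and let all $h_i,g_j,B_i,D_j$ be zero. Then $\Omega=\mathbb R$ and $p=1$. With $\theta_n=0$ and $\delta_n=\xi_n=1/4$, the method reads $x_{n+1}=\alpha_n+x_n/2$. Hence $x_n\to0\ne p$.

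*Example 6.2* The argument after (4.24) in [1] treats $I+\gamma_nA^*(T-I)A$, with $\gamma_n=\gamma_n(w_n)$ held fixed, as an averaged and hence nonexpansive mapping. This can fail. Let $H_1=H_2=\mathbb R^2$, $A=\operatorname{diag}(1,3)$, $k=1$ and $g_1=0$. Let $D_1$ be the normal cone operator of $\{0\}$, so that $T=0$. For $w_n=(1,0)$ and $\tau_n=1/2$ we get $\gamma_n=1/2$ and

$$
I+\gamma_nA^*(T-I)A=\operatorname{diag}(1/2,\,-7/2).
$$

The theorem is unaffected, since Lemma 4.1 does not use nonexpansiveness of this mapping.

## 7 Conclusion

We have proved the strong-convergence theorem of [1] from textbook facts, under its original hypotheses with the normalization of the weights made explicit. Each of the three kinds of operator in the method contributes one descent estimate, and these estimates add under composition. Convergence then follows from one selection of indices and one inequality at those indices.
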